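# Squared-error risk equivalence for regression with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies how much accuracy is lost, in estimating the vector of regression means under squared error, when responses are missing at random. The means and the third moments of the errors are assumed bounded, and the selection probabilities $\pi$ and error variances $\sigma^2$ bounded away from zero. We show that every procedure for the complete-data Gaussian model with variances $\sigma^2/\pi$ can be matched from the incomplete data, although $\pi$ and the error distribution are unknown. The match holds up to a factor $1+\eta$ in risk and noise level, plus the cost of describing the means, $\pi$ and $\sigma^2$ to a uniform accuracy that does not depend on the sample size. For normal errors the converse also holds. When this cost is negligible, the two models have asymptotically equal minimax risks over any star-shaped class, including some for which Le Cam equivalence fails. We also obtain an oracle inequality for model averaging with a smaller benchmark than that of inverse probability weighting. The general estimator solves a minimax problem, and no efficient algorithm is claimed.

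**Keywords** Missing at random · Model averaging · Comparison of experiments · Minimax risk · Mutual information

## 1 Introduction

Most optimality theory for regression presumes that every response is recorded. This is true of model averaging (Yang 2001; Hansen 2007; Liu and Okui 2013), and equally of shrinkage, thresholding and shape-constrained estimation. When responses are missing at random (MAR), the usual course is to modify one such method at a time and to prove its properties again.

Wei et al. (2021) did this for model averaging. They noted that inverse probability weighting turns MAR responses into complete responses with the same means $\mu_i$ and with variances
$$\sigma^2/\pi_i+(1/\pi_i-1)\mu_i^2,$$
where $\pi_i$ is the selection probability. Given a correct parametric model for $\pi$, they proved that the criterion of Liu and Okui (2013) is asymptotically optimal among averages of the resulting linear fits. Related procedures were given by Xie et al. (2021) and Liang and Wang (2023). Wei et al. measured the gap to an infeasible complete-data method by simulation, and asked for extensions to more complex models and for methods that do not rely on a correct model for $\pi$. Behind these requests lies a more basic question. What is the lowest squared error attainable by any method with MAR responses, and how is it related to what complete data allow?

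Answers are known for particular classes and particular estimators. Efromovich (2011) found the sharp minimax constant over univariate Sobolev classes; see also Jiang and Efromovich (2020). Koul et al. (2012) transferred limit distributions to complete-case statistics. Kennedy (2023) matched an oracle for stable regression methods, such as linear smoothers, under rate conditions on the nuisance estimators.

There are also general tools for comparing models. Le Cam equivalence (Brown and Low 1996; Grama and Nussbaum 2002; Reiß 2008) transfers every procedure, but these results use a known error law and smoothness above half the covariate dimension. Lou et al. (2024) simulate Gaussian data from known noise laws, also with missing entries, at the cost of inflating the noise. Channel universality results (Krzakala et al. 2016) compare mutual informations up to an additive error, for a given prior and a known channel.

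In this article we compare the two models for all estimators at once. We assume bounded means, bounded third moments, and selection probabilities bounded away from zero. The sharp results also use variance bounds that stay away from zero, and a list of rough guesses of $(\mu,\pi,\sigma^2)$, one of which is right to within a small constant in every coordinate. The logarithm of the length of the list enters the risk additively. Apart from this term and factors $1+\eta$, we prove the following.

* Every risk function attainable with complete Gaussian data of variances $\sigma^2/\pi_i$ is attainable with MAR responses (Theorem 1).
* With normal errors nothing better is attainable, even if $\pi$ is known (Theorem 2).

The accuracy asked of the guesses does not depend on $n$. Hence no rate of convergence for the nuisance functions and no smoothness threshold appears. With no guesses at all, the first statement still holds up to constant factors in risk and noise level (Theorem 3).

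The proof borrows four devices. Replacement of one coordinate at a time is used for the "less noisy" order of channels (Körner and Marton 1977; Polyanskiy and Wu 2020) and in Lindeberg arguments (Korada and Montanari 2011). A weak Gaussian side observation links information to squared error (Guo et al. 2005). The chain rule bounds prediction risk (Yang and Barron 1999), and the influence function of Catoni (2012) handles heavy tails. The new step is a one-observation inequality whose defect is proportional to a posterior variance. The defect can be absorbed by strengthening the side observation slightly, so it does not accumulate over the $n$ replacements.

Section 2 gives the framework and the estimator. Section 3 states the main results, and Sect. 4 applies them to minimax estimation and model averaging. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model framework and estimation procedure

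### 2.1 Model framework

We condition on the covariates, which are arbitrary, and write
$$Y_i=\mu_i+e_i,\qquad Ee_i=0,\qquad \mathrm{Var}(e_i)=\sigma_i^2,\qquad P(\delta_i=1)=\pi_i,\qquad i=1,\dots,n. \tag{1}$$
The pairs $(\delta_i,e_i)$ are independent, and MAR means that $\delta_i$ is independent of $e_i$. The data are $O=(O_1,\dots,O_n)$ with $O_i=(\delta_i,\delta_iY_i)$. The parameter $\theta$ consists of $\mu$, $\pi$ and the $n$ error laws. These laws may differ and may be discrete, so binary responses are included. The risk of an estimator is
$$R(\hat\mu;\theta)=E_\theta\|\hat\mu-\mu\|^2,$$
where the Euclidean norm runs over all $n$ units, observed or not.

The complete-data model used for comparison, and the risk of an estimator $T$ in it, are
$$W_i\sim N(\mu_i,\tau_i^2)\ \text{independently},\qquad G(T;\mu,\tau^2)=E\|T(W)-\mu\|^2. \tag{2}$$
Ratios and inequalities between vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones. Two known constants $B>0$ and $\varepsilon\in(0,1/2]$ are fixed throughout.

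### 2.2 Estimation procedure

Let $T$ be an estimator for model (2) that we wish to imitate. There is an explicit solution when $\pi$ is known, the errors are $N(0,\sigma^2)$ with known $\sigma$, and we are given a vector $m$ and a number $a>0$ with $\|\mu-m\|_\infty\le a$. Put $\tau_i^2=(\sigma^2+a^2)/\pi_i$ and
$$T^\sharp=\int T(w)\prod_{i=1}^n\Big\{\frac{\delta_i}{\pi_i}N(Y_i,\tau_i^2-\sigma^2)+\Big(1-\frac{\delta_i}{\pi_i}\Big)N(m_i,\tau_i^2)\Big\}(dw_i). \tag{3}$$
Here the inverse probability weights act on the imputation law of each response instead of on its value. For linear $T$, formula (3) applies $T$ to the augmented responses $m_i+\delta_i(Y_i-m_i)/\pi_i$ of Robins et al. (1994). With $m=0$ these are the responses used by Wei et al. (2021).

Formula (3) needs $\pi$ and the error law exactly. In general we ask only for a finite or countable list of *guesses*
$$m_j\in[-B,B]^n,\qquad p_j\in[\varepsilon,1]^n,\qquad v_j\in[\varepsilon B^2,B^2]^n$$
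for the means, selection probabilities and variances. The guesses carry weights $q_j>0$ with $\sum_jq_j\le1$, and each is paired with a complete-data estimator $T_j$.

Let $r(\theta,j)$ be the risk bound that we want when guess $j$ agrees with $\theta$ to a tolerance $b$; see (A2) and (5) below. Round each observed response at random to one of its two neighbours in the lattice $bB\mathbb Z$, preserving its expectation, and call the result $O^*$. Define
$$\hat\varphi\in\arg\min_\varphi\ \sup_{(\theta,j)}\big\{E_\theta\|\varphi(O^*)-\mu\|^2-r(\theta,j)\big\},\qquad \hat\mu=E\{\hat\varphi(O^*)\mid O\}. \tag{4}$$
The maps $\varphi$ take values in $[-B,B]^n$, and the supremum is over the pairs that agree. The theorems are proved by showing that this convex problem has value at most zero.

## 3 Theoretical properties

We begin with the explicit estimator. The following is a quadratic-risk form of the comparison with erasure channels in Polyanskiy and Wu (2020).

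**Proposition 1** *In the setting of (3), let $T$ have at most polynomial growth. Then $ET^\sharp=ET(W)$ and $R(T^\sharp;\theta)\le G(T;\mu,\tau^2)$.*

For small $a$, the noise level in Proposition 1 is close to $\sigma^2/\pi$. The main results show that this level is attainable without knowing $\pi$ or the error laws, and that it cannot be lowered. They use two conditions, required for all $i$.

(A1) $|\mu_i|\le B$, $\ \pi_i\ge\varepsilon$ and $E|e_i|^3\le B^3$.

(A2) $|\mu_i-m_{ji}|\le bB$, $\ p_{ji}\le\pi_i\le(1+b)p_{ji}$ and $\sigma_i^2\le v_{ji}$.

**Theorem 1** *There is $c\in(0,1]$, depending only on $\varepsilon$, with the following property. Let $\eta\in(0,1]$ and $b=c\eta^3$. For every $n$, every list of guesses and all estimators $T_j$, there is an estimator $\hat\mu$ based on $O$ such that*
$$R(\hat\mu;\theta)\le(1+\eta)\,G\Big(T_j;\mu,(1+\eta)\frac{v_j}{p_j}\Big)+\frac{160B^2}{\varepsilon\eta}\log\frac1{q_j} \tag{5}$$
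*for all $\theta$ and $j$ satisfying (A1) and (A2).*

**Theorem 2** *There are $c,C>0$, depending only on $\varepsilon$, with the following property. Fix $\pi\in[\varepsilon,1]^n$ and $v\in[\varepsilon B^2,B^2]^n$, and let $e_i\sim N(0,v_i)$. For every $\eta\in(0,1]$, every list $(m_j,q_j)$ and every estimator $\tilde\mu$ based on $O$, which may use $\pi$ and $v$, there is an estimator $T$ such that*
$$G\Big(T;\mu,\frac{v}{(1+\eta)\pi}\Big)\le(1+\eta)R(\tilde\mu;\theta)+\frac{CB^2}{\eta}\log\frac1{q_j} \tag{6}$$
*whenever $\|\mu\|_\infty\le B$ and $\|\mu-m_j\|_\infty\le c\eta^3B$.*

At a higher noise level, no guess of $\mu$ is needed.

**Theorem 3** *Let $\eta\in(0,1]$, $1\le\kappa\le1/\varepsilon$ and $\tau_0^2=4000B^2/(\varepsilon\eta)^2$. For every list $(p_j,q_j)$ and all estimators $T_j$, there is $\hat\mu$ such that*
$$R(\hat\mu;\theta)\le(1+\eta)(2\kappa-1)\,G(T_j;\mu,\tau_0^2\mathbf 1)+\frac{80B^2}{\varepsilon}\log\frac1{q_j} \tag{7}$$
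*whenever (A1) holds and $p_j\le\pi\le\kappa p_j$. In particular, for every $T$ there is $\hat\mu$ such that, under (A1) alone,*
$$R(\hat\mu;\theta)\le4\varepsilon^{-1}G(T;\mu,4000B^2\varepsilon^{-2}\mathbf 1).$$

**Remark 1** The estimators $T_j$ are unrestricted. They may be nonlinear, may select variables, or may average any number of models of any dimension. Since (5) holds at each $\mu$, it transfers adaptation results and oracle inequalities as well as worst-case bounds.

**Remark 2** The tolerance $b$ does not depend on $n$. Suppose that $\mu$, $\pi$ and the error variance are continuous functions of a covariate in $[0,1]^d$. By separability, one countable list contains a guess satisfying (A2) for every such triple obeying (A1). The last term of (5) is then a constant that depends on the three functions and on $\eta$, but not on $n$.

**Remark 3** The sharp result needs guesses of both $\mu$ and $\pi$. For $\mu$, let $\pi_i=1/2$ and $\sigma_i^2=\varepsilon B^2$, and let $\mu$ range over $[-B,B]^n$. Every estimator has maximal risk at least $nB^2/2$, whereas $T(W)=W$ has risk $2\varepsilon nB^2$ at noise level $\sigma^2/\pi$.

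For $\pi$ we use a construction in the manner of Robins and Ritov (1997), with standard normal errors. Draw a random sign $s$. Let the pairs $(\mu_i,\pi_i)$ independently equal $(sa,1/2)$ with probability $2/3$ and $(-sa,1)$ with probability $1/3$. The law of the data does not depend on $s$, and the posterior mean of $\mu_i$ is $\delta_ia\tanh(aY_i)$. The Bayes risk is therefore $na^2\{1-O(a^2)\}$. The complete-data sample mean has average risk $(8/9)na^2+O(1)$ at any bounded noise level.

**Remark 4** The equivalence is specific to the loss, and it holds where Le Cam equivalence fails. Take covariates $i/n$, $\pi_i=1/2$ and standard normal errors. Test $\mu=0$ against $\mu_i=\pm n^{-1/4}$ with independent signs. All these vectors lie in one Hölder ball of order $1/4$. By the central limit theorem, the null log-likelihood ratio is asymptotically normal, with variance $1/4$ in model (1) and $1/8$ in model (2) with $\tau_i^2=2$. So the Le Cam distance does not tend to zero, although Corollary 2 below applies to this ball.

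## 4 Applications

We now build the list from classes that contain the unknown vectors.

(A3) $\mu\in\mathcal M_n\subset[-B,B]^n$ and $\pi\in\Pi_n\subset[\varepsilon,1]^n$ for known sets $\mathcal M_n$ and $\Pi_n$. The errors have a common unknown variance $\sigma^2\in[\varepsilon B^2,B^2/2]$.

Let $H_n(\beta)$ be one plus the logarithm of the least number of sup-norm balls of radius $\beta$ that cover $\{(\mu/B,\pi):\mu\in\mathcal M_n,\ \pi\in\Pi_n\}$.

**Corollary 1** *Let $T^{(l)}_\tau$, $l=1,2,\dots$, be complete-data procedures that may use the variance vector $\tau^2$, and let $w_l>0$ with $\sum_lw_l\le1$. For every $\eta\in(0,1]$ there are $\beta,C>0$, depending only on $(\eta,\varepsilon,B)$, and an estimator $\hat\mu$ such that, under (A1) and (A3) and for all $l$,*
$$R(\hat\mu;\theta)\le(1+\eta)\sup_{\sigma^2/\pi\,\le\,\tau^2\,\le\,(1+\eta)\sigma^2/\pi}G(T^{(l)}_\tau;\mu,\tau^2)+C\Big\{H_n(\beta)+\log\frac1{w_l}\Big\}. \tag{8}$$

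### 4.1 The minimax risk

Let $\rho_n(\tau^2)=\inf_T\sup_{\mu\in\mathcal M_n}G(T;\mu,\tau^2)$.

**Corollary 2** *Suppose that each $\mathcal M_n$ is star-shaped (for instance, convex), and that $H_n(\beta)/\rho_n(\mathbf 1)\to0$ for every fixed $\beta>0$.*

*(i) There are estimators $\hat\mu_n$, not depending on $\pi$, $\sigma^2$ or the error laws, such that $R(\hat\mu_n;\theta)\le\{1+o(1)\}\rho_n(\sigma^2/\pi)$ uniformly under (A1) and (A3).*

*(ii) With normal errors, every estimator has maximal risk over $\mathcal M_n$ at least $\{1-o(1)\}\rho_n(\sigma^2/\pi)$, even if $\pi$ and $\sigma^2$ are known.*

For example, let $\mathcal M_n$ and $\Pi_n$ be Hölder balls of any positive orders, restricted to a regular grid in $[0,1]^d$. Then $H_n(\beta)$ is bounded in $n$ and $\rho_n(\mathbf 1)\to\infty$. If both are classes of bounded monotone functions of one variable, or balls of bounded variation, then $H_n(\beta)=O(\log n)$ while $\rho_n(\mathbf 1)$ has order $n^{1/3}$. For in-sample loss, Corollary 2 thus extends the role of $\sigma^2/\pi$ found by Efromovich (2011) from Sobolev ellipsoids to general classes. The Gaussian minimax constant itself need not be known.

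### 4.2 Model averaging

Let $\mathbf P_{(1)},\dots,\mathbf P_{(M)}$ be the projection matrices of the candidate linear models, and let $\mathbf P(\omega)=\sum_m\omega_m\mathbf P_{(m)}$ for $\omega$ in the unit simplex. For a symmetric matrix $\mathbf Q$ define
$$R^\circ(\mathbf Q)=\|\mu-\mathbf Q\mu\|^2+\sigma^2\sum_{i=1}^n(\mathbf Q^2)_{ii}/\pi_i. \tag{9}$$
Put $\xi^\circ=\inf_\omega R^\circ\{\mathbf P(\omega)\}$ and $\bar R=\max_mR^\circ(\mathbf P_{(m)})$.

**Corollary 3** *Let $n\ge2$. For every $\eta\in(0,1]$ there are $\beta,C>0$, depending only on $(\eta,\varepsilon,B)$, and an estimator $\hat\mu$ such that, under (A1) and (A3),*
$$R(\hat\mu;\theta)\le(1+\eta)\xi^\circ+C\{H_n(\beta)+r_n\},\qquad r_n=\log(2M)+\{\bar R\log(2M)\}^{1/2}. \tag{10}$$
*For nested models the same holds with $r_n=\log^2n$.*

**Remark 5** The benchmark of Wei et al. (2021) is $\xi_\pi=\inf_\omega R_\pi(\omega)$, where
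$$R_\pi(\omega)=R^\circ\{\mathbf P(\omega)\}+\sum_i\{\mathbf P(\omega)^2\}_{ii}(1/\pi_i-1)\mu_i^2 .$$
The last sum is absent from (10). When $\pi_i=1/2$ and $|\mu_i|$ is near $10\sigma$, removing it divides the variance part by about 51.

Their Condition (C3) states that $M\sum_mR_\pi(\omega_m^0)^{K}=o(\xi_\pi^{2K})$ for some integer $K\ge1$, where the $\omega_m^0$ are the vertices of the simplex. It implies $r_n=o(\xi_\pi)$. So if $H_n(\beta)=o(\xi_\pi)$ for each $\beta$, risk $\xi^\circ+o(\xi_\pi)$ is attainable. This needs neither their conditions on leverage and rank, nor $\xi_\pi/\sqrt n\to\infty$, nor a parametric model for $\pi$.

**Remark 6** Under their Conditions (C5) and (C6), the span of all candidate models has dimension $k_u=o(\xi_\pi)$. Then no class for $\mu$ is needed. Apply Theorem 3 with $\kappa$ near one and with every $T_j$ equal to the projection onto that span. This gives risk at most $\{1+o(1)\}\xi_\pi$ under (A1), provided the sup-norm entropy of $\Pi_n$ at each fixed radius is $o(\xi_\pi)$.

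## 5 Discussion

Under the stated conditions, and up to the cost of a rough guess, missing responses have the same effect on attainable squared error as dividing each error variance by its selection probability. The term $(1/\pi_i-1)\mu_i^2$ is then a cost of inverse probability weighting and not of the missingness itself.

The results have limits. Problem (4) gives no practical algorithm, and even (3) expands into exponentially many Gaussian integrals. The estimator need not be a weighted average of the candidate fits, and our bounds concern risk, whereas Wei et al. (2021) treat a ratio of losses. The converse is proved for normal errors; other error laws may allow smaller risk. Efficient computation, selection probabilities that approach zero, and nonignorable missingness are not treated here.

## Appendix

**Proof of Proposition 1** First let $n=1$, and let $f$ be a real function of polynomial growth. Realize $W$ as $Y$ plus independent $N(0,\tau^2-\sigma^2)$ noise. Put $\tilde f(Y)=E\{f(W)\mid Y\}$ and $f_0=\int f\,dN(m,\tau^2)$. Then $f^\sharp=f_0+(\delta/\pi)\{\tilde f(Y)-f_0\}$ has mean $Ef(W)$, and
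$$\mathrm{Var}\,f^\sharp=\pi^{-1}\mathrm{Var}\,\tilde f(Y)+(\pi^{-1}-1)\{Ef(W)-f_0\}^2 .$$
Let $s=a^2/\tau^2$, so that $\sigma^2/\tau^2=\pi-s$. Gebelein's inequality for the Gaussian pair $(Y,W)$ gives $\mathrm{Var}\,\tilde f(Y)\le(\pi-s)\mathrm{Var}f(W)$. The $\chi^2$-divergence between $N(m,\tau^2)$ and $N(\mu,\tau^2)$ is at most $e^s-1$, so $\{Ef(W)-f_0\}^2\le(e^s-1)\mathrm{Var}f(W)$. Since
$$(1-\pi)(e^s-1)\le(1-s)(e^s-1)\le s,$$
we get $E(f^\sharp)^2\le Ef(W)^2$.

For general $n$, apply this one coordinate at a time to each component of $T-\mu$, holding the other coordinates fixed. Each factor in (3) has total mass one, so $(T-\mu)^\sharp=T^\sharp-\mu$. □

In the three lemmas we rescale so that $B=1$. We write $I(\cdot\,;\cdot\mid\cdot)$ for mutual information and $V(X\mid U)=E\,\mathrm{Var}(X\mid U)$. All priors have finite support, so all informations below are finite. We use the Donsker–Varadhan inequality
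$$\mathrm{KL}(P\|Q)\ge E_Pf-\log E_Qe^f. \tag{11}$$

**Lemma 1** *Let $X$ take finitely many values in an interval of length $2b$, and let $Z\sim N(0,1)$ be independent of $X$. For $t\ge0$,*
$$\frac{t\,\mathrm{Var}X}{1+tb^2}\le2I(X;\sqrt tX+Z)\le t\,\mathrm{Var}X.$$
*The upper bound does not involve $b$.*

**Proof of Lemma 1** Assume $EX=0$. The information is at most $E\,\mathrm{KL}\{N(\sqrt tX,1)\|N(0,1)\}$, which gives the upper bound. For the lower bound, use (11) with $f(w)=\lambda w$, and Hoeffding's lemma. The divergence of $N(\sqrt tx,1)$ from the law of $\sqrt tX+Z$ is then at least $\lambda\sqrt tx-\lambda^2(1+tb^2)/2$. Maximize over $\lambda$ and average over $x$. □

Define
$$g(b,v)=\sup_{\lambda\ge0}\{\lambda-\lambda^2(v+b^2)/2-22b\lambda^3\}.$$
This function is nonnegative and nonincreasing in each argument. Taking $\lambda=1/10$ shows that $g(1,4)\ge1/20$.

**Lemma 2** *Consider one observation $O=(\delta,\delta Y)$ from (1). Let $\theta$ have a prior under which $|\mu|\le1$, $\pi\ge\varepsilon$ and $E_\theta|e|^3\le8$. Let $U$ be conditionally independent of $O$ given $\theta$.*

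*(a) Suppose that, on the support of the prior, $\mu$ lies in an interval of length $2b\le2$, $p\le\pi\le\kappa p$, and $\mathrm{Var}_\theta(e)\le v$. Then*
$$I(U;O)\ge p\,g(b,v)\{\mathrm{Var}\,\mu-\kappa V(\mu\mid U)\}.$$

*(b) Suppose instead that $p(U)\le\pi\le\kappa p(U)$ for some function $p$. Then*
$$\mathrm{Var}\,\mu\le(2\kappa-1)V(\mu\mid U)+40\varepsilon^{-1}I(U;O).$$

**Proof of Lemma 2** Put
$$u=E(\mu\mid U),\qquad\tilde u=\frac{E(\pi\mu\mid U)}{E(\pi\mid U)},\qquad\bar u=\frac{E(\pi\mu)}{E\pi},\qquad\Delta=\tilde u-\bar u .$$
We first show that, if $\mu$ lies in an interval of length $2b\le2$ and $\mathrm{Var}_\theta(e)\le v$, then
$$I(U;O)\ge g(b,v)\,E(\pi\Delta^2). \tag{12}$$

Work under the conditional law given $\delta=1$. By MAR, $E(Y\mid U)=\tilde u$ and $EY=\bar u$ under this law. Also $|\Delta|\le2b$, $\mathrm{Var}\,Y\le v+b^2$, and $E(|Y-\bar u|^3\mid U)\le(2+2b)^3\le64$.

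For all real $x$ we have $\log(1+x+x^2/2)\ge x-|x|^3/6$. Indeed, $x-\log(1+x+x^2/2)$ vanishes at zero, and its derivative is nonnegative everywhere and at most $x^2/2$ for $x\ge0$.

For each value of $U$, apply (11) to the conditional and marginal laws of $Y$, with $f=\log(1+x+x^2/2)$ and $x=\lambda\Delta(Y-\bar u)$. The divergence is at least
$$\lambda\Delta^2-\tfrac{64}{6}\lambda^3|\Delta|^3-\tfrac12\lambda^2\Delta^2(v+b^2)\ \ge\ \Delta^2\{\lambda-\lambda^2(v+b^2)/2-22b\lambda^3\}.$$
Hence $I(U;Y\mid\delta=1)\ge g(b,v)E(\Delta^2\mid\delta=1)$. The chain rule gives $I(U;O)\ge P(\delta=1)I(U;Y\mid\delta=1)$, and (12) follows.

(a) Note that $\tilde u$ minimizes $E\{\pi(\mu-x)^2\mid U\}$ over $x$. Therefore
$$E(\pi\Delta^2)=E\{\pi(\mu-\bar u)^2\}-E\{\pi(\mu-\tilde u)^2\}\ge p\,\mathrm{Var}\,\mu-\kappa p\,E(\mu-u)^2 .$$
Combine this with (12).

(b) The same minimizing property gives
$$p(U)E\{(\mu-\tilde u)^2\mid U\}\le E\{\pi(\mu-u)^2\mid U\}\le\kappa p(U)\mathrm{Var}(\mu\mid U),$$
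so $(u-\tilde u)^2\le(\kappa-1)\mathrm{Var}(\mu\mid U)$. Thus
$$\mathrm{Var}\,\mu\le V(\mu\mid U)+E(u-\bar u)^2\le(2\kappa-1)V(\mu\mid U)+2E\Delta^2 .$$
Finally, (12) with $b=1$ and $v=4$ gives $\varepsilon E\Delta^2\le20I(U;O)$. □

A *reading* of $\mu_i$ with precision $S\ge0$ is the pair $(S,\sqrt S\mu_i+Z)$, where $Z\sim N(0,1)$ is independent of $S$. A constant precision gives an observation from (2) with variance $1/S$. The precision $\delta_i/v_i$ gives an observation from (1) with normal error.

Fix $b\in(0,1]$ and $\kappa\ge1$. Call $(\theta,j)$ *compatible* if (A1) holds and, for all $i$,
$$|\mu_i-m_{ji}|\le b,\qquad p_{ji}\le\pi_i\le\kappa p_{ji},\qquad\sigma_i^2\le v_{ji}.$$

**Lemma 3** *Let $\gamma\in(0,1)$ and $t,\bar s>0$. Suppose that $z=\kappa\bar s+\gamma t$ satisfies $zb^2<1$, and put*
$$t'=\frac z{1-zb^2}-\bar s,\qquad\Lambda=\frac{t'}{\gamma t}\Big\{(2\kappa-1)(1+tb^2)+\frac{20t}\varepsilon\Big\}.$$
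*Let $W_1,\dots,W_n$ be independent readings of $\mu_1,\dots,\mu_n$. Suppose that their precisions $S_i\in[0,\bar s]$ have laws depending only on $j$ and $i$, with*
$$s_{ji}:=ES_i\le2(1-\gamma)\,p_{ji}\,g(b,v_{ji}+b^2). \tag{13}$$
*Then, for any estimators $T_j$ based on $W$, there is $\hat\mu$ based on $O$ such that, for all compatible $(\theta,j)$,*
$$R(\hat\mu;\theta)\le r(\theta,j):=\Lambda\,E_{\theta,j}\|T_j(W)-\mu\|^2+\frac{40}{\varepsilon\gamma}\log\frac1{q_j}. \tag{14}$$

**Proof of Lemma 3**

*Step 1: reduction to priors.* Round the responses to $b\mathbb Z$ as in Sect. 2.2. The rounded data again follow (1), with the same $\mu$ and $\pi$. Their errors have variance at most $v_{ji}+b^2$ and third absolute moment at most 8. Averaging an estimator over the rounding does not increase its risk. So from now on $O$ denotes the rounded data, whose sample space is countable.

The maps $\varphi$ from this space to $[-1,1]^n$ form a compact convex set in the product topology. Each risk $R(\varphi;\theta)$ is convex and continuous in $\varphi$. By compactness, it suffices to satisfy (14) on an arbitrary finite set of compatible pairs with finite $r$. By the minimax theorem (Sion 1958), it then suffices to show that, for every prior on that set, the Bayes risk is at most the prior mean of $r$.

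Fix such a prior, and regard $j$ as a component of $\theta$. Put $R_W=\sum_iV(\mu_i\mid W,j)$. Then $R_W\le E\|T_j(W)-\mu\|^2$, and the entropy of $j$ satisfies $\mathrm{Ent}(j)\le E\log(1/q_j)$. It remains to prove
$$\sum_iV(\mu_i\mid O)\le\Lambda R_W+\frac{40}{\varepsilon\gamma}\mathrm{Ent}(j). \tag{15}$$

*Step 2: replacement.* Take $W$ and $O$ independent given $\theta$. Let $\zeta_i\sim\mathrm{Bernoulli}(\gamma)$ and $Z_i,Z_i'\sim N(0,1)$ be independent of each other and of everything else. Define
$$A_i=\big(\zeta_i,(1-\zeta_i)O_i\big),\qquad U_i=\zeta_i\sqrt t\,\mu_i+Z_i,\qquad U_i'=\sqrt{t'}\mu_i+Z_i' .$$
Thus $A$ withholds a random fraction $\gamma$ of the data, and $U$ observes the withheld means weakly. We claim that
$$J:=I(\theta;U\mid A,j)\le I(\theta;U'\mid W,j). \tag{16}$$

Condition on a value of $j$. Starting from the right side of (16), replace $(W_k,U_k')$ by $(A_k,U_k)$ for $k=1,\dots,n$ in turn. At stage $k$ let
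$$\mathcal A=(A_1,\dots,A_{k-1},W_{k+1},\dots,W_n),\qquad\mathcal U=(U_1,\dots,U_{k-1},U'_{k+1},\dots,U'_n).$$
Given $\theta$, these are independent of all variables with index $k$. With a pair $(X,X')$ in position $k$, the chain rule gives
$$I(\theta;\mathcal U,X'\mid\mathcal A,X)=I(\theta;\mathcal U\mid\mathcal A)+\Phi(X,X'),$$
where
$$\Phi(X,X')=I(\theta;X,X'\mid\mathcal A,\mathcal U)-I(\theta;X\mid\mathcal A).$$
So it suffices to show that $\Phi(A_k,U_k)\le\Phi(W_k,U_k')$. Write $s=s_{jk}$, $V_0=V(\mu_k\mid\mathcal A)$ and $V_1=V(\mu_k\mid\mathcal A,\mathcal U)$.

Given $S_k$, the pair $(W_k,U_k')$ is equivalent by sufficiency to one reading with precision $S_k+t'$. Moreover $1+(\bar s+t')b^2=(1-zb^2)^{-1}$. Lemma 1, applied conditionally, therefore gives
$$2\Phi(W_k,U_k')\ge(1-zb^2)(s+t')V_1-sV_0 .$$
Since $(1-zb^2)(s+t')=z-(1-zb^2)(\bar s-s)\ge z-\kappa(\bar s-s)=\kappa s+\gamma t$, we obtain
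$$2\Phi(W_k,U_k')\ge(\kappa s+\gamma t)V_1-sV_0. \tag{17}$$

For the other pair, conditional independence gives
$$I(\theta;A_k\mid\mathcal A)=I(\mathcal U;A_k\mid\mathcal A)+I(\theta;A_k\mid\mathcal A,\mathcal U).$$
Using this, and then conditioning on $\zeta_k$, we find
$$\begin{aligned}\Phi(A_k,U_k)&=I(\theta;U_k\mid\mathcal A,\mathcal U,A_k)-I(\mathcal U;A_k\mid\mathcal A)\\&=\gamma I(\theta;\sqrt t\mu_k+Z_k\mid\mathcal A,\mathcal U)-(1-\gamma)I(\mathcal U;O_k\mid\mathcal A).\end{aligned}$$
The first term is at most $\gamma tV_1/2$ by Lemma 1. For the second, apply Lemma 2(a) to the posterior given $\mathcal A$. With (13) and the nonnegativity of information, it gives
$$(1-\gamma)I(\mathcal U;O_k\mid\mathcal A)\ge s(V_0-\kappa V_1)/2 .$$
Hence $2\Phi(A_k,U_k)$ is at most the right side of (17). This proves (16).

Expand the right side of (16) by the chain rule and use the upper bound in Lemma 1. Since further conditioning reduces $V$, we get
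$$J\le t'R_W/2. \tag{18}$$

*Step 3: from information to risk.* Let $A_{-i}$ omit coordinate $i$, and let $U_{<i}$ and $O_{<i}$ denote the first $i-1$ coordinates. The chain rule, conditioning on $\zeta_i$, and the lower bound in Lemma 1 give
$$J=\gamma\sum_iI(\theta;\sqrt t\mu_i+Z_i\mid A_{-i},U_{<i},j)\ge\frac{\gamma t}{2(1+tb^2)}\sum_iV(\mu_i\mid A_{-i},U_{<i},j). \tag{19}$$

We now remove the unobserved variables $U$ and $j$ from the conditioning. Given $(\theta,A)$, they are independent of $O$. Therefore
$$\begin{aligned}\mathrm{Ent}(j)+J&\ge I(U,j;\theta\mid A)\ge I(U,j;O\mid A)\\&\ge\sum_iI(U_{<i},j;O_i\mid A,O_{<i})=\gamma\sum_iI(U_{<i},j;O_i\mid A_{-i},O_{<i}).\end{aligned} \tag{20}$$
The equality holds because $A_i$ reveals $O_i$ when $\zeta_i=0$ and is constant when $\zeta_i=1$.

Apply Lemma 2(b) to the posterior given $(A_{-i},O_{<i})$, with $(U_{<i},j)$ in the role of $U$. Dropping $O_{<i}$ from the resulting conditional variance, we obtain
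$$V(\mu_i\mid A_{-i},O_{<i})\le(2\kappa-1)V(\mu_i\mid A_{-i},U_{<i},j)+\frac{40}\varepsilon I(U_{<i},j;O_i\mid A_{-i},O_{<i}).$$
The left side is at least $V(\mu_i\mid O,\zeta)=V(\mu_i\mid O)$. Summing over $i$ and using (19) and (20) gives
$$\sum_iV(\mu_i\mid O)\le\frac{2(2\kappa-1)(1+tb^2)}{\gamma t}J+\frac{40}{\varepsilon\gamma}\{J+\mathrm{Ent}(j)\}.$$
Together with (18), this is (15). □

**Proof of Theorem 1** We prove a slightly stronger statement, which is needed for Theorem 2. The Gaussian data in (5) may be replaced by independent readings whose precisions have laws depending only on $j$ and $i$ and satisfy
$$S_i\le\frac1{\varepsilon B^2},\qquad ES_i\le\frac{p_{ji}}{(1+\eta)v_{ji}}. \tag{21}$$

Let $B=1$, and let $C$ denote constants depending only on $\varepsilon$. In Lemma 3 take
$$\kappa=1+b,\qquad\bar s=1/\varepsilon,\qquad\gamma=\eta/4,\qquad t=\varepsilon\eta/80 .$$
For $v\in[\varepsilon,1]$ and small $c$, the choice $\lambda=1/(v+2b^2)$ gives
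$$2g(b,v+b^2)\ge\frac1{v+2b^2}\Big(1-\frac{44b}{\varepsilon^2}\Big)\ge\frac{1-\eta/4}v .$$
As $(1-\eta/4)^2\ge1/(1+\eta)$, condition (13) follows from (21).

Next, $z\le3/\varepsilon$, so $zb^2\le1/2$ for small $c$. Hence
$$t'-\gamma t=\frac b\varepsilon+\frac{z^2b^2}{1-zb^2}\le Cb .$$
It follows that $\Lambda\le(1+Cb/\eta^2)(1+Cb+\eta/4)$. With $b=c\eta^3$ and $c$ small, this is at most $1+\eta$. Finally $40/(\varepsilon\gamma)=160/(\varepsilon\eta)$, so (14) gives (5). □

**Proof of Theorem 2** We exchange the roles of the two models. Put $v_i'=v_i/\{(1+\eta)\pi_i\}$, $B'=2B/\sqrt\varepsilon$ and $\varepsilon'=\varepsilon^2/8$. Complete Gaussian data with variances $v'$ follow (1) with all selection probabilities equal to one. Since $\varepsilon'B'^2\le v_i'\le B'^2/4$, they satisfy (A1) with the constants $(B',\varepsilon')$. Use the guesses $(m_j,\mathbf 1,v')$, and let $c$ be the constant of Theorem 1 for $\varepsilon'$. Then (A2) holds because $B\le B'$.

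The incomplete data are a function of readings with precisions $S_i=\delta_i/v_i$. These satisfy $S_i\le1/(\varepsilon'B'^2)$ and $ES_i=1/\{(1+\eta)v_i'\}$, which is (21). The strengthened form of Theorem 1, with every $T_j$ equal to $\tilde\mu$, gives (6). □

**Proof of Theorem 3** Let $B=1$. In Lemma 3 take $b=1$, $m_j=0$, $v_j=\mathbf 1$, $\gamma=1/2$, $t=\varepsilon\eta/200$ and $S_i=\bar s=(\varepsilon\eta)^2/4000$. Condition (13) holds because $g(1,2)\ge1/20$ and $\bar s\le\varepsilon/20$. Also $z\le(1+\eta/10)t/2\le\eta/200$. Hence
$$\Lambda\le\frac{1+\eta/10}{1-\eta/200}\,(2\kappa-1)\Big(1+\frac\eta{200}+\frac\eta{10}\Big)\le(1+\eta)(2\kappa-1),$$
which gives (7). For the last claim take $\eta=1$, $\kappa=1/\varepsilon$ and the single guess $p_1=\varepsilon\mathbf 1$ with $q_1=1$. □

**Proof of Corollary 1** Let $\eta'=\eta/7$, $b=c\eta'^3$ and $\beta=\varepsilon b/2$. Take a minimal cover of radius $\beta$, with centres $(m/B,\pi^\circ)$ in $[-1,1]^n\times[\varepsilon,1]^n$. For each centre put $p_i=\max(\varepsilon,\pi_i^\circ-\beta)$. Combine $(m,p)$ with each constant variance $v=B^2(1+b)^{-h}\ge\varepsilon B^2$, $h=0,1,\dots$. This gives $N$ guesses, with $\log N\le CH_n(\beta)$.

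Under (A3), one of these guesses satisfies (A2) and $v\le(1+b)\sigma^2$. For it, $\tau^2=(1+\eta')v/p$ lies between $\sigma^2/\pi$ and $(1+\eta')^3\sigma^2/\pi\le(1+\eta)\sigma^2/\pi$. Repeat each guess once for every $l$, with estimator $T^{(l)}_\tau$ and weight $w_l/N$, and apply Theorem 1 with $\eta'$. □

**Proof of Corollary 2** The function $\rho_n$ is nondecreasing in each variance, since noise can be added. Let $\mathcal M_n$ be star-shaped about $\mu^0$, and let $x\ge1$. The map $W\mapsto\mu^0+(W-\mu^0)/\sqrt x$ divides the variances by $x$ and keeps the mean in $\mathcal M_n$. Estimating that mean and inverting the map shows that
$$\rho_n(x\tau^2)\le x\rho_n(\tau^2). \tag{22}$$
In particular $\rho_n(\sigma^2/\pi)\ge\min(1,\varepsilon B^2)\rho_n(\mathbf 1)$. So $H_n(\beta)=o\{\rho_n(\sigma^2/\pi)\}$ uniformly in $\pi$ and $\sigma^2$.

In Corollary 1 take a single procedure $T_\tau$ with maximal risk at most $\rho_n(\tau^2)+1$. By (22),
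$$R(\hat\mu;\theta)\le(1+\eta)^2\rho_n(\sigma^2/\pi)+CH_n(\beta).$$
In Theorem 2 take a cover of $\mathcal M_n$ with equal weights. By (22), every $\tilde\mu$ satisfies
$$\rho_n(\sigma^2/\pi)\le(1+\eta)^2\sup_{\mu\in\mathcal M_n}R(\tilde\mu;\theta)+CH_n(\beta).$$
In both bounds $C$ and $\beta$ depend only on $(\eta,\varepsilon,B)$. Letting $\eta=\eta_n$ tend to zero slowly enough proves (i) and (ii). □

**Proof of Corollary 3** Use Corollary 1 with linear estimators $T(W)=\mathbf QW$. For these, the supremum in (8) is at most $(1+\eta)R^\circ(\mathbf Q)$.

For general models we use Maurey's sampling argument. For each $N\ge1$ and each sequence of $N$ models, let $\mathbf Q$ be the average of their projection matrices, with weight $(2M)^{-N}$. These weights sum to one. The quantity $R^\circ(\mathbf Q)$ is a squared Hilbert norm of an affine function of $\mathbf Q$. So if the $N$ models are drawn independently from $\omega$, the expectation of $R^\circ(\mathbf Q)$ is at most $R^\circ\{\mathbf P(\omega)\}+\bar R/N$. Therefore, for every $N$,
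$$R(\hat\mu;\theta)\le(1+\eta)^2(\xi^\circ+\bar R/N)+C\{H_n(\beta)+N\log(2M)\}.$$
Take $N=\lceil\{\bar R/\log(2M)\}^{1/2}\rceil$.

For nested models there is a fixed orthonormal basis $\psi_1,\dots,\psi_n$ such that $\mathbf P(\omega)=\sum_l\lambda_l\psi_l\psi_l^\top$ with $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$. Then
$$R^\circ\{\mathbf P(\omega)\}=\sum_l\{(1-\lambda_l)^2(\psi_l^\top\mu)^2+\lambda_l^2d_l\},\qquad d_l=\sigma^2\sum_i\psi_{li}^2/\pi_i\le\sigma^2/\varepsilon .$$
Let $L$ be the least integer with $(1+\eta)^{-L}\le n^{-1/2}$. Round each $\lambda_l$ up to the grid $\{(1+\eta)^{-h}:0\le h\le L\}$. The resulting matrix satisfies $R^\circ(\mathbf Q)\le(1+\eta)^2R^\circ\{\mathbf P(\omega)\}+\sigma^2/\varepsilon$. There are at most $(n+1)^L$ such matrices, so equal weights cost at most $C\log^2n$.

In both cases, replacing $\eta$ by a fixed fraction of itself gives (10). □
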